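\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\boldsymbol{\nabla}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle_\delta}

\begin{document}

\title[Controllability of magnetohydrodynamic flows along rough walls]{Rough walls can obstruct the exact controllability of ideal magnetohydrodynamic duct flows with bounded vorticity and current}
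\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ideal incompressible magnetohydrodynamics in a rectangular duct can be controlled exactly through the two ends, provided that the induction equation carries a harmonic corrector or that the magnetic fluxes vanish. We ask how rough the walls may be. First, we construct walls arbitrarily close to a segment in $W^{2,1}$, or in $C^{1,\lambda}$ for any $\lambda<1/2$, for which no solution with bounded vorticity and current removes the field of a smooth current filament, whatever the control time and the corrector. Without a corrector, one obtuse corner has the same effect. Second, we show that $W^{2,1}$ is the threshold in the scale $W^{2,p}$. For $p>1$, two states that have H\"older continuous vorticity and current and are regular near the ends can be joined in any time, if they are super-Alfv\'enic along the non-smooth part of the walls. No corrector is needed when their magnetic fluxes vanish. The obstruction is magnetic: the Euler equations with bounded vorticity remain exactly controllable whenever the walls have Lipschitz constant less than one.
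\end{abstract}
\maketitle

\section*{Introduction}

A perfect fluid can be controlled from the boundary because a strong potential flow carries all of its vorticity out of the domain; see Coron \cite{Coron} and Glass \cite{Glass}. Rissel and Wang \cite{RW} brought this idea to ideal magnetohydrodynamics (MHD) in a rectangle, at the price of a harmonic corrector in the induction equation. Their proof depends on the walls being straight. Later work removed the corrector for fields of zero flux \cite{KNV} and allowed curved walls of high regularity \cite{Rissel,KO}. One might therefore expect that, apart from the flux, MHD is controllable in every duct that can be flushed. We show that this is false in the class of bounded vorticity and current.

Let $b_-<b_+$ be Lipschitz functions on $\mathbb{R}$ whose derivatives have compact support in $(0,L)$. By a \emph{duct} we mean the domain
\[
\Omega:=\{(x_1,x_2)\;|\;0<x_1<L,\ b_-(x_1)<x_2<b_+(x_1)\}.
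\]
The controlled boundary $\Gamma_0$ consists of its two vertical ends, and the graphs of $b_\pm$ are its \emph{walls}. With the permeability normalized to one, the velocity $\bu$, the magnetic field $\bH$ and the total pressure $P$ obey
\begin{equation}\label{mhd}
\begin{cases}
\partial_t\bu+(\bu\cdot\bn)\bu-(\bH\cdot\bn)\bH+\bn P=\mathbf{0} & \text{in }\Omega\times(0,T),\\
\partial_t\bH+(\bu\cdot\bn)\bH-(\bH\cdot\bn)\bu+\bn q=\mathbf{0} & \text{in }\Omega\times(0,T),\\
\dv\bu=\dv\bH=0 & \text{in }\Omega\times(0,T),\\
\bu\cdot\mathbf{n}=\bH\cdot\mathbf{n}=0 & \text{on }(\partial\Omega\setminus\Gamma_0)\times(0,T).
\end{cases}
\end{equation}
Here $q$ is the corrector of \cite{RW}, and the physical system is the case $\bn q=\mathbf{0}$. Nothing is prescribed on $\Gamma_0$: the controls are the traces of the solution.

Our main observation is that a rough wall pins the magnetic field. To change the field at a wall point, other than through the corrector, a solution must produce a layer of vorticity and current whose strength is bounded below by the $H^{3/2}$ energy of the wall. This rules out controllability for certain walls of integrable curvature. Conversely, if the curvature lies in $L^p$ for some $p>1$, we prove global exact controllability between states that are super-Alfv\'enic where the walls are not smooth.

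\section{Main results and plan of the article}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $\bn^\perp=(\partial_2,-\partial_1)$, $\omega=\curl\bu$ and $J=\curl\bH$. Let $\Phi$ map the strip $S:=\{w=x+iy\;|\;0<y<1\}$ conformally onto the infinite duct $\{b_-(x_1)<x_2<b_+(x_1)\}$, preserving the two ends. The potential flow of unit flow rate is
\[
\bV:=\bn^\perp(y\circ\Phi^{-1})=\bn(x\circ\Phi^{-1}).
\]
Along a rough wall even $\bV$ need not be Lipschitz. We therefore measure regularity through the curl.
\begin{itemize}
\item $\mathcal{H}\subseteq L^2(\Omega)^2$ consists of the fields $\bn^\perp\psi$ such that $\psi\in H^1(\Omega)$ vanishes on the lower wall and is constant on the upper wall. This constant is the \emph{flux}. We always write $\bu=\bn^\perp\phi$ and $\bH=\bn^\perp A$.
\item $\mathcal{X}^\alpha$ consists of the $\bv\in\mathcal{H}$ with $\curl\bv\in C^{0,\alpha}(\overline\Omega)$ that are $C^{1,\alpha}$ near $\overline{\Gamma_0}$.
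\item A \emph{solution of class $r$} solves \eqref{mhd} in distributions, for some distributions $P$ and $q$, and satisfies
\[
\bu\in L^2(0,T;\mathcal{H}),\qquad \bH\in C_{\rm weak}([0,T];\mathcal{H}),\qquad \omega,J\in L^2(0,T;L^r(\Omega)).
\]
\end{itemize}

The first two theorems are negative.

\begin{theorem}\label{thm:rough}
Let $\varepsilon>0$ and assume that either
\begin{enumerate}
\item[(a)] $\mathcal{W}=W^{2,1}(0,L)$ and $r=\infty$, or
\item[(b)] $\mathcal{W}=C^{1,\lambda}([0,L])$, $2<r\le\infty$ and $0<\lambda<\frac12-\frac1r$.
\end{enumerate}
There is a duct with $b_+=1$ and $\|b_-\|_{\mathcal{W}}<\varepsilon$ that has the following property. For every $T>0$ and every solution of class $r$, with any corrector, such that $J(0)$ and $J(T)$ are bounded and compactly supported in $\Omega$, one has
\begin{equation}\label{moments}
\int_\Omega J(T)\,h=\int_\Omega J(0)\,h\qquad\text{for all harmonic functions $h$ on }\Omega.
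\end{equation}
\end{theorem}

\begin{theorem}\label{thm:corner}
Suppose that near some point the lower wall consists of two segments, which meet at an interior angle $\theta\in(\pi/2,\pi)$. Consider a solution of class $\infty$ with $\bn q=\mathbf{0}$ and bounded $J(0)$, $J(T)$. Then $\bH\cdot\bV/|\bV|^2$ has a limit at the vertex at the times $0$ and $T$, and the two limits agree.
\end{theorem}

Let $\mathcal{K}$ be the compact set of wall points near which the wall is not $C^\infty$. We call a state $(\bu,\bH)$ \emph{super-Alfv\'enic on $\mathcal{K}$} if, for some $c>0$,
\begin{equation}\label{super}
(\bu\pm\bH)\cdot\bV\ge c|\bV|^2\quad\text{near }\mathcal{K}.
\end{equation}
For smooth walls this condition is void.

\begin{theorem}\label{thm:positive}
Let $b_\pm\in W^{2,p}(0,L)$ with $1<p<\infty$, let $0<\alpha<1-1/p$, and let $T>0$. Suppose that $(\bu_0,\bH_0)$ and $(\bu_T,\bH_T)$ belong to $\mathcal{X}^\alpha\times\mathcal{X}^\alpha$ and are super-Alfv\'enic on $\mathcal{K}$. Then \eqref{mhd} has a solution with these initial and final values and with
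\[
\bu,\bH\in C^0(\overline\Omega\times[0,T]),\qquad\omega,J\in L^\infty(0,T;C^{0,\alpha}(\overline\Omega)).
\]
The corrector is $\bn q=-\dot\beta(t)\bV$, where $\beta(t)$ is the flux of $\bH(t)$. It vanishes if $\bH_0$ and $\bH_T$ have zero flux.
\end{theorem}

A perfect fluid tolerates much rougher walls. These include the walls of Theorem~\ref{thm:rough} for small $\varepsilon$.

\begin{theorem}\label{thm:euler}
Let $\|b_\pm'\|_\infty<1$ and $T>0$. Any two fields in $\mathcal{H}$ that have bounded curl and are $C^{1,\alpha}$ near $\overline{\Gamma_0}$ for some $\alpha>0$ are joined by a solution $\bu\in C^0([0,T];\mathcal{H})$ of the Euler equations with bounded vorticity. This fails for some ducts with $\|b_\pm'\|_\infty\le1$.
\end{theorem}

\begin{remark}\label{rem:filament}
Let $J_0\in C_c^\infty(\Omega)$ be nonnegative and nonzero, and let $\bH_0=\bn^\perp A_0$, with $A_0\in H_0^1(\Omega)$, be the field of this current filament. It has zero flux and lies in every $\mathcal{X}^\alpha$. In the ducts of Theorem~\ref{thm:rough} it cannot be steered to zero, by \eqref{moments} with $h=1$. The same holds in Theorem~\ref{thm:corner}, where the limit is positive by Hopf's lemma in $S$. The reason is not merely a lack of solutions, since $\bu=\bH=\bH_0$ is a steady solution.

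For large $c$, the states $(c\bV,\bH_0)$ and $(c\bV,\mathbf{0})$ satisfy \eqref{super}. Hence Theorem~\ref{thm:positive} is false for $p=1$, whichever $\alpha>0$ is chosen.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:positive}, every state in $\mathcal{X}^\alpha\times\mathcal{X}^\alpha$ satisfies \eqref{super} once a large multiple of $\bV$ is added to the velocity. Arbitrary states can therefore be joined if the flow rate may jump, through a pressure impulse, at $t=0$ and $t=T$. Such jumps do not affect Theorems~\ref{thm:rough} and~\ref{thm:corner}. Their proofs use only the induction equation, so they hold even with an arbitrary force in the momentum equation.
\end{remark}

\begin{remark}
We do not know whether \eqref{super} can be dropped for solutions that are continuous in time, nor what happens for general $C^{1,\lambda}$ walls with $1/2\le\lambda<1$. No uniqueness is claimed for the solutions in Theorems~\ref{thm:positive} and~\ref{thm:euler}.
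\end{remark}

\subsection{Earlier work and ideas of the proofs}
Rissel and Wang \cite{RW} treat the rectangle with $C^{3,\alpha}$ data. Kukavica, Novack and Vicol \cite{KNV} show that the magnetic flux is conserved, that it is the only obstruction to null controllability in the rectangle, and that a spatially constant corrector always suffices. Rissel \cite{Rissel} considers planar domains with smooth walls. Kukavica and O\.za\'nski \cite{KO} consider two- and three-dimensional domains of Sobolev class at least $H^4$. The last two papers allow shapes more general than ducts, but their walls have continuous curvature. To our knowledge, neither controllability for unbounded curvature nor an obstruction caused by roughness has been obtained before.

For the uncontrolled Euler equations, weak solutions in rough domains were constructed by G\'erard-Varet and Lacave \cite{GL}, and conformal coordinates are a standard tool; see for instance \cite{LZ}. The right angle is known to be critical for the continuity of the vorticity \cite{IMY}, and the trapping of fluid at such a corner, used in Theorem~\ref{thm:euler}, is a familiar effect. Closest to our lower bound is the work of Agrawal and Nahmod \cite{AN}. There, $H^{3/2}$ regularity of the boundary is part of a sufficient condition for uniqueness, obtained from a change of variable built on a primitive of $|\Phi'|^2$. Here the same energy enters a necessary condition for moving the magnetic field.

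Theorem~\ref{thm:positive} uses the return method of \cite{Coron} and the Els\"asser vorticities as in \cite{RW}. From \cite{KNV} we take the plan of first removing the flux and then expelling a compactly supported field. Two further ingredients are needed.
\begin{itemize}
\item In the strip, the induction equation contains the geometry only through the factor $|\Phi'|^2$ in front of the time derivative. The remaining term has a Jacobian structure, while $\Delta|\Phi'|^2=4|\Phi''|^2$ has a sign. Comparing the two gives the lower bound.
\item For $W^{2,p}$ walls, the coupling terms are unbounded and the fields need not be Lipschitz. However, their singular factor $\Phi''/\Phi'$ is holomorphic. Up to a H\"older coefficient, it is an exact derivative along every characteristic that does not stall.
\end{itemize}

Section~\ref{sec:prelim} collects facts on conformal maps. In Section~\ref{sec:main} the theorems are deduced from a lower bound and a local existence result, which are proved in Sections~\ref{sec:lower} and~\ref{sec:local}.

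\section{Preliminaries and notation}\label{sec:prelim}

Scalar functions on the duct are identified with their pull-backs to $S$. The plain symbols $\nabla$ and $\Delta$ refer to $(x,y)$, and $\|\cdot\|_{m,\alpha}$ is the norm of the space $C^{m,\alpha}(\overline S)$ of bounded H\"older functions. We put
\[
D:=\Phi^{-1}(\Omega),\quad \rho:=|\Phi'|^2,\quad\Lambda:=\log\Phi',\quad k:=\Lambda',\quad d:=y(1-y),
\]
\[
\{\psi,f\}:=\psi_yf_x-\psi_xf_y,\qquad Z[\psi]:=\rho^{-1}(\psi_y-i\psi_x).
\]
If $\bv=\bn^\perp\psi$, then $\|\bv\|_{L^2(\Omega)}=\|\nabla\psi\|_{L^2(D)}$ and
\begin{equation}\label{dictionary}
\curl\bv=-\rho^{-1}\Delta\psi,\qquad\bv\cdot\bn f=\rho^{-1}\{\psi,f\}=Z[\psi]\cdot\nabla f,\qquad\bv\cdot\bV=\psi_y|\bV|^2.
\end{equation}
The walls are straight far away. By Schwarz reflection, $\Lambda$ extends holomorphically across $\partial S$ for large $|x|$ and tends exponentially to real limits as $x\to\pm\infty$.

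\begin{lemma}\label{lem:angle}
If $\|b'_\pm\|_\infty\le\tan\vartheta_0$ with $0<\vartheta_0<\pi/2$, then $|\im\Lambda|\le\vartheta_0$ and $\rho^{\pm1}\le Cd^{-4\vartheta_0/\pi}$ in $S$.
\end{lemma}

\begin{proof}
For $h>0$, the bounded holomorphic function $\Phi(w+h)-\Phi(w)$ maps $\partial S$, and hence $S$, into the convex cone $\{|\arg|\le\vartheta_0\}$. Letting $h\to0$ gives the first claim. The functions $\exp(\pm\pi\Lambda/2\vartheta_0)$ thus have nonnegative real part. By the Herglotz representation they are $O(1/d)$ on bounded sets, which gives the second claim.
\end{proof}

The rough walls will be defined through their angle of inclination. For a bounded real function $\vartheta$ with compact support, the Schwarz integral
\begin{equation}\label{schwarz}
\Lambda_\vartheta(w):=\frac12\int_{\mathbb{R}}\coth\Big(\frac{\pi(\xi-w)}2\Big)\vartheta(\xi)\,d\xi
\end{equation}
is holomorphic in $S$. Its imaginary part is the bounded harmonic function equal to $\vartheta$ on $\{y=0\}$ and to $0$ on $\{y=1\}$. On bounded sets, the kernel differs from the Cauchy kernel $1/\pi(\xi-w)$ by a smooth function.

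\begin{lemma}\label{lem:walls}
Let $\vartheta$ be continuous, uniformly small, and supported in $I:=[L/3,2L/3]$. Then $\Phi(w):=i+\int_i^we^{\Lambda_\vartheta}$ is the conformal map of a duct with $b_+=1$, and
\begin{equation}\label{small}
\rho^{\pm1}\le Cd^{-1/4},\qquad\sup_{0<y<1}\int_0^L\rho^2\,dx<\infty.
\end{equation}
If $\vartheta\to0$ in $W_0^{1,1}(I)$, then $b_-\to0$ in $W^{2,1}(0,L)$. If $\vartheta\to0$ in $C^{0,\lambda}$ with $0<\lambda<1$, then $\Lambda$ is bounded and $b_-\to0$ in $C^{1,\lambda}$.
\end{lemma}

\begin{proof}
Let $|\vartheta|\le\pi/16$. The first bound in \eqref{small} follows as in Lemma~\ref{lem:angle}. It shows that $\Phi$ is continuous on $\overline S$, and that $\Phi$ tends to the identity uniformly on bounded sets as $\|\vartheta\|_\infty\to0$. It also shows that a primitive of $(\Phi')^4$ is bounded on bounded sets. Since $\rho^2\le\sqrt2\,\re(\Phi')^4$, the second bound follows.

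Consequently $\Phi|_{\mathbb{R}}$ is locally absolutely continuous. Its derivative is the boundary value of $e^{\Lambda_\vartheta}$, which is nonzero and has argument $\vartheta$ almost everywhere. So $g:=\re\Phi|_{\mathbb{R}}$ is increasing with a locally absolutely continuous inverse, and $\Phi(\mathbb{R})$ is the graph of a function $b_-$ with $b_-'=\tan\vartheta\circ g^{-1}$. The line $\{y=1\}$ is mapped onto itself, and the argument principle identifies the image of $S$.

If $\vartheta\in W^{1,1}$, then $b_-'$ is absolutely continuous and $\|b_-''\|_{L^1}=\|(\tan\vartheta)'\|_{L^1}$. If $\vartheta$ is small in $C^{0,\lambda}$, then $\Lambda$ is uniformly small by Privalov's theorem, so $g^{-1}$ is $2$-Lipschitz.
\end{proof}

Let $K:=\Phi^{-1}(\mathcal{K})$ and $K_\nu:=\{w\in\overline S\;|\;\operatorname{dist}(w,K)\le\nu\}$.

\begin{lemma}\label{lem:hardy}
Let $b_\pm\in W^{2,p}(0,L)$ with $1<p<\infty$, and put $\gamma:=1-1/p$. Then $\Lambda$ and the product $d\,k$ belong to $C^{0,\gamma}(\overline S)$, and
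\[
|k|\le Cd^{-1/p},\qquad k^*(x):=\sup_{0<y<1}|k(x+iy)|\in L^p(\mathbb{R}).
\]
Moreover, $k$ and $k'$ are bounded outside every $K_\nu$.
\end{lemma}

\begin{proof}
The walls are $C^{1,\gamma}$. By the Kellogg--Warschawski theorem \cite[Theorems~3.5 and~3.6]{Pommerenke}, applied locally, $\Lambda$ is $C^{0,\gamma}$ on $\overline S$ and smooth on $\overline S\setminus K$. The boundary values $\vartheta_\pm=\arctan b_\pm'(\re\Phi)$ of $\im\Lambda$ are therefore compactly supported $W^{1,p}$ functions. Hence $k$ is the sum of the integral \eqref{schwarz} of $\vartheta_-'$ and of the analogous integral of $\vartheta_+'$ over the upper line.

The Cauchy integral of an $L^p$ function has its maximal function in $L^p$, by the theorems of M.~Riesz and Hardy--Littlewood \cite{Garnett}. Thus $k^*\in L^p$. H\"older's inequality gives $|k|+d|k'|\le Cd^{-1/p}$. So $|\nabla(d\,k)|\le Cd^{\gamma-1}$, which implies $d\,k\in C^{0,\gamma}$.
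\end{proof}

For $0<\alpha<1$, the unique bounded solution $v$ of a Poisson equation in $S$ with $v=0$ on $\partial S$ satisfies
\begin{align}
\|v\|_{2,\alpha}&\le C\|f\|_{0,\alpha}&&\text{if }\Delta v=f,\label{ell1}\\
\|v\|_{1,\alpha}&\le C\big(\|\mathbf{f}\|_{0,\alpha}+\|d^{1-\alpha}f\|_\infty\big)&&\text{if }\Delta v=\nabla\cdot\mathbf{f}+f.\label{ell2}
\end{align}
Apart from the weighted term, these are the Schauder estimates \cite[Theorems~6.6 and~8.33]{GT}, combined with the exponential decay of the Green function of $S$. For the weighted term, use that the derivatives of order $m=1,2$ of the Green function are $O(|w-w'|^{-m})$, and that $d^{\alpha-1}$ has integral $O(\delta^{1+\alpha})$ over discs of radius $\delta\le1$.

The data are extended as follows. Let $\bn^\perp\psi\in\mathcal{H}$ have flux $\beta$ and bounded curl, and be $C^{1,\alpha}$ near $\overline{\Gamma_0}$. The duct is straight near its ends. A higher order reflection in $x_1$ and a cutoff thus extend $\psi-\beta y$ to a function in $H_0^1(S)$ with bounded support, and the curl stays bounded. For data as in Theorem~\ref{thm:positive}, the extended $\psi$ lies in $C^{2,\alpha}(\overline S)$ by \eqref{ell1}.

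Finally, we write the Els\"asser system in the strip. Define the alternating bilinear form
\begin{equation}\label{Q}
\mathcal{Q}(\psi,\eta):=8\rho^{-2}\im\big[(\psi_{ww}-k\psi_w)\overline{(\eta_{ww}-k\eta_w)}\big],\qquad\partial_w=\tfrac12(\partial_x-i\partial_y).
\end{equation}

\begin{lemma}\label{lem:elsasser}
Let the walls be as in Lemma~\ref{lem:hardy} and let $0<\alpha<\gamma$. Let $\Psi^\pm$ be bounded in $C^{2,\alpha}(\overline S)$ and Lipschitz in time with values in $C^{1,\alpha}(\overline S)$. Assume that $\Psi^\pm$ vanish on $\{y=0\}$, depend only on $t$ on $\{y=1\}$, and that $j^\pm:=-\rho^{-1}\Delta\Psi^\pm$ solve
\begin{equation}\label{els}
\partial_tj^\pm+Z[\Psi^\mp]\cdot\nabla j^\pm=\mathcal{Q}(\Psi^\pm,\Psi^\mp).
\end{equation}
Then $\phi=(\Psi^++\Psi^-)/2$ and $A=(\Psi^+-\Psi^-)/2$ define a solution of \eqref{mhd}. With $\beta(t):=A|_{y=1}$, one has $\partial_tA+Z[\phi]\cdot\nabla A=\dot\beta y$ and $\bn q=-\dot\beta\bV$.
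\end{lemma}

\begin{proof}
Put $\bz^\pm=\bn^\perp\Psi^\pm$ and $\zeta=x_1+ix_2$. A direct computation gives
\[
\curl\big((\bz^\mp\cdot\bn)\bz^\pm\big)=\bz^\mp\cdot\bn j^\pm-8\im\big(\Psi^\pm_{\zeta\zeta}\overline{\Psi^\mp_{\zeta\zeta}}\big),\qquad \Psi_{\zeta\zeta}=\frac{\Psi_{ww}-k\Psi_w}{(\Phi')^2}.
\]
So \eqref{els} says that both fields $\partial_t\bz^\pm+(\bz^\mp\cdot\bn)\bz^\pm$ are gradients. Half their sum gives the momentum equation. Half their difference is $\bn^\perp(\partial_tA+\bu\cdot\bn A)$. Hence $A(t)-A(0)+\int_0^tZ[\phi]\cdot\nabla A$ is a bounded harmonic function on $S$. Its boundary values are $0$ and $\beta(t)-\beta(0)$, so it equals $(\beta(t)-\beta(0))y$.
\end{proof}

\section{Proofs of the main results}\label{sec:main}

The theorems are derived here from Propositions~\ref{prop:lower} and~\ref{prop:local}, whose proofs are deferred.

\subsection{The obstructions}
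Consider a solution of class $r$. Its induction equation reads $\bn^\perp(\partial_tA+\bu\cdot\bn A)+\bn q=\mathbf{0}$. Taking the curl and integrating in time, we see that
\begin{equation}\label{R}
R:=A(T)-A(0)+\rho^{-1}\int_0^T\{\phi,A\}\,dt
\end{equation}
is harmonic in $D$. It is constant if $\bn q=\mathbf{0}$. The change of $A$ that is due to transport is
\[
U:=A(T)-A(0)-R.
\]
Fix $x_0\in\mathbb{R}$ and write $Q_l:=(x_0-l,x_0+l)\times(0,l)$. Choose $l\le1/2$ with $Q_l\subseteq D$. For $0<\delta\le1$, we measure vorticity and current near the wall by
\[
E(\delta):=\frac1\delta\iint_{Q_l\cap\{y<\delta\}}\rho^2\Big(1+\int_0^T(\omega^2+J^2)\,dt\Big),\qquad N(\delta):=1+\sum_{n\ge0,\ 2^n\delta\le1}E(2^n\delta)^{1/2}.
\]

\begin{proposition}\label{prop:lower}
Assume that $\rho\in L^s(Q_l)$ for some $s>2$ and that $y^{1/4}/\rho$ is bounded on $Q_l$. Assume also that $E(1)<\infty$ and that $J(0)$, $J(T)$ are bounded. Then, near $x_0$, the functions $A(0)$, $A(T)$ and $R$ are $C^1$ up to $\{y=0\}$ and vanish on that line. If $U_y(x_0)\ne0$, there are $c,l'>0$ such that
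\begin{equation}\label{lower}
N(\delta)^2\ge c\iint_{Q_{l'}\cap\{y>\delta\}}|\Phi''|^2\,dx\,dy\qquad\text{for all small }\delta>0.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We use the ducts of Lemma~\ref{lem:walls}. By \eqref{small}, the assumptions of Proposition~\ref{prop:lower} on $\rho$ hold with $s=3$. We shall choose $\vartheta$ so that \eqref{lower} is impossible at all points $x_0$ of an interval.

\emph{Step 1. Case (a).} By \eqref{small}, $E$ is bounded for every solution of class $\infty$. Hence $N(\delta)\le C\log(2/\delta)$. For an open interval $I'\subseteq I$ with rational endpoints and an integer $n\ge2$, let $\mathcal{U}(I',n)$ be the set of $\vartheta\in W^{1,1}_0(I)$ such that
\[
\int_{I'}\int_\delta^{1/n}\big|(e^{\Lambda_\vartheta})'\big|^2\,dy\,dx>n\log^2\delta\qquad\text{for some }\delta\in(0,1/n).
\]
For fixed $\delta$, the left side depends continuously on $\vartheta\in L^1(I)$. In particular, $\mathcal{U}(I',n)$ is open.

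To see that it is dense, fix $x_*\in I'$ and a cutoff $\chi\in C_c^\infty(I')$ equal to $1$ near $x_*$. For a smooth $\vartheta_1$ supported in the interior of $I$ and a small $\epsilon>0$, put $\vartheta_2:=\vartheta_1+\epsilon\chi\operatorname{sign}(x-x_*)$. Then $\Lambda_{\vartheta_2}+\frac{2\epsilon}\pi\log(w-x_*)$ is smooth up to the boundary near $x_*$, because its imaginary part has smooth boundary values there. The above integral for $\vartheta_2$ is therefore at least $c\delta^{-4\epsilon/\pi}$, which exceeds $n\log^2\delta$ for some small $\delta$. Fine mollifications of $\vartheta_2$ thus lie in $\mathcal{U}(I',n)$. Their distance to $\vartheta_1$ in $W^{1,1}$ is $O(\epsilon)$, which proves density.

By Baire's theorem, there are arbitrarily small $\vartheta$ that belong to all the sets $\mathcal{U}(I',n)$. For these, \eqref{lower} fails at every interior point $x_0$ of $I$.

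\emph{Step 2. Case (b).} Let $\chi$ be a smooth cutoff supported in $I$ and equal to $1$ on an open interval $I_1$. Take
\[
\vartheta(x):=\epsilon\chi(x)\sum_{n\ge1}2^{-\lambda n}\sin(2^nx),
\]
which is $O(\epsilon)$ in $C^{0,\lambda}$. Since $\rho$ is bounded, H\"older's inequality gives $E(\delta)\le C\delta^{-2/r}$. Hence $N(\delta)^2\le C\delta^{-2/r}\log^2(2/\delta)$.

The function $\Lambda-\epsilon\sum2^{-\lambda n}e^{i2^nw}$ is real on $I_1$, so it extends holomorphically across $I_1$. Let $I'\subseteq I_1$ be any open interval, and let $\chi_1\in C_c^\infty(I')$ have integral one. The rapid decay of its Fourier transform yields, for $2^{-n}\le y\le2^{1-n}$,
\[
\int\chi_1(x)e^{-i2^nx}k(x+iy)\,dx=i\epsilon\,2^{(1-\lambda)n}e^{-2^ny}+O(1).
\]
Since $\Lambda$ is bounded, it follows that $\int_{I'}|\Phi''|^2dx\ge cy^{2\lambda-2}$ for small $y$. The integral in \eqref{lower} is then at least $c\delta^{2\lambda-1}$. As $1-2\lambda>2/r$, inequality \eqref{lower} fails at every $x_0\in I_1$.

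\emph{Step 3. Conclusion.} In both cases, Proposition~\ref{prop:lower} shows that $U=U_y=0$ on an interval of $\{y=0\}$. Enclose the supports of $J(0)$ and $J(T)$ in a closed Jordan domain $G\subseteq\Omega$. The function $U$ is harmonic in the connected set $\Omega\setminus G$, so it vanishes there by unique continuation. Thus $J(T)-J(0)=-(\partial_1^2+\partial_2^2)U$ with $U$ compactly supported, and \eqref{moments} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Let $\Phi(x_0)$ be the vertex and put $\kappa:=2-2\theta/\pi\in(0,1)$. By Schwarz reflection, $\Phi(w)-\Phi(x_0)$ is $(w-x_0)^{\theta/\pi}$ times a function that is holomorphic and nonzero near $x_0$. For small $l$, we get on $Q_l$ that
\[
\rho\asymp|w-x_0|^{-\kappa},\qquad|\Phi''|^2\asymp|w-x_0|^{-2-\kappa}.
\]
Choose $\kappa'$ with $\max\{0,2\kappa-1\}<\kappa'<\kappa$. Then $\rho^2\le C|x-x_0|^{\kappa'-2\kappa}y^{-\kappa'}$, so $N(\delta)^2\le C\delta^{-\kappa'}$. Proposition~\ref{prop:lower} applies with $2<s<2/\kappa$, and the integral in \eqref{lower} is at least $c\delta^{-\kappa}$. Hence $U_y(x_0)=0$. As $R$ is constant, $A_y(x_0)$ is the same at the times $0$ and $T$. By \eqref{dictionary}, this is the assertion.
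\end{proof}

\subsection{The controllability results}
Assume now that $b_\pm\in W^{2,p}(0,L)$ and $0<\alpha<\gamma=1-1/p$. A strong potential flow is built into the equations by a change of time. Given functions $a(\sigma)\in(0,1]$ and $\beta^\pm(\sigma)$, consider in $S$ the system
\begin{equation}\label{scaled}
\begin{cases}
\partial_\sigma j^\pm+Z[\eta^\mp]\cdot\nabla j^\pm=\mathcal{Q}(\psi^\pm-\psi^\mp,\eta^\mp),\qquad\eta^\pm:=(1-a)y+a\psi^\pm,\\
-\Delta\psi^\pm=\rho j^\pm,\qquad\psi^\pm|_{y=0}=0,\qquad\psi^\pm|_{y=1}=\beta^\pm.
\end{cases}
\end{equation}
Since $\mathcal{Q}$ is alternating, $\Psi^\pm:=\eta^\pm/a$ then solve \eqref{els} in the time $t=\int_0^\sigma a$.

\begin{proposition}\label{prop:local}
There exist $C_*\ge1$ and, for each $\nu\in(0,1/4]$, a time $\tau_\nu\in(0,1]$ with the following property. Let $0<\tau\le\tau_\nu$. Let $a\colon[0,\tau]\to(0,1]$ be affine and nonincreasing, and let $\beta^\pm$ be affine. Suppose that $\psi_0^\pm\in C^{2,\alpha}(\overline S)$ have the boundary values $0$ and $\beta^\pm(0)$, and that for some $M>0$
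\begin{equation}\label{hyp}
\begin{gathered}
\|\psi_0^\pm\|_{2,\alpha}+|\dot\beta^\pm|\le M,\qquad a(0)M\le1/\nu,\\
1-a(0)+a(0)\partial_y\psi^\pm_0\ge2\nu\quad\text{on }K_\nu.
\end{gathered}
\end{equation}
Then \eqref{scaled} has a solution on $[0,\tau]$ with $\psi^\pm(0)=\psi_0^\pm$ and $\|\psi^\pm(\sigma)\|_{2,\alpha}\le C_*M$. It is Lipschitz in time with values in $C^{1,\alpha}(\overline S)$, and the transport equations hold along their characteristics.
\end{proposition}

The point is that neither $C_*$ nor $\tau_\nu$ depends on how small $a(\tau)$ is.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The system \eqref{mhd} is invariant under $(\bu,\bH)(t)\mapsto-(\bu,\bH)(T-t)$ and under the reflection $x_1\mapsto L-x_1$. The composition of these maps preserves \eqref{super}. It thus suffices to steer $(\bu_0,\bH_0)$ to rest within the time $T/2$.

\emph{Step 1. Acceleration.} Let $\psi_0^\pm$ be the extended stream functions of $\bu_0\pm\bH_0$. By \eqref{super}, there is $\nu\le1/4$ with $\|\psi_0^\pm\|_{2,\alpha}\le1/\nu$ and $\partial_y\psi_0^\pm\ge2\nu$ on $K_\nu$. Apply Proposition~\ref{prop:local} with $\tau=\min\{\tau_\nu,T/8\}$, constant $\beta^\pm$, and $a$ decreasing from $1$ to a small number $a_*$. This takes physical time at most $T/8$. Afterwards $\|\psi^\pm\|_{2,\alpha}\le C_*/\nu$, whatever $a_*$ is.

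From now on $a\equiv a_*\le1/4$. The last two conditions in \eqref{hyp} hold with $\nu=1/4$ whenever $a_*M\le1/4$. If $a_*$ is small enough, the proposition can therefore be applied any prescribed number of times on intervals of length $\tau_{1/4}$. The resulting bounds on $\psi^\pm$ do not depend on $a_*$, so we may also assume that $\partial_y\eta^\pm\ge1/2$ throughout $S$.

\emph{Step 2. Removal of the flux.} We use one such interval to bring $\beta^\pm$ linearly to zero, and keep $\beta^\pm=0$ afterwards. By Lemma~\ref{lem:elsasser}, only this step involves a corrector. If $\bH_0$ has zero flux, then $\beta^+\equiv\beta^-$ and no corrector occurs.

\emph{Step 3. Flushing.} Let $D\subseteq\{|x|<L_1\}$. Multiply $\psi^\pm$ by a fixed smooth function of $x$ that equals $1$ for $|x|\le L_1$ and $0$ for $|x|\ge L_1+1$. This changes nothing in $\Omega$. We continue from the new data and count $\sigma$ from this moment.

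The fields $Z[\eta^\pm]$ and their average have real part at least $c_1:=1/(2\sup\rho)$. Their backward trajectories therefore stay in
\[
\mathcal{O}:=\{(w,\sigma)\;|\;x<-L_1-1+c_1\sigma\}
\]
if they start there. By Lemma~\ref{lem:elsasser}, $A=(\psi^+-\psi^-)/2$ is transported by the average, so $A=0$ in $\mathcal{O}$. The sources in \eqref{scaled} then vanish in $\mathcal{O}$, and hence $j^\pm=0$ there. After a number of intervals that does not depend on $a_*$, the region $\mathcal{O}$ covers $D$. Steps 2 and 3 take physical time $O(a_*)$, which we make smaller than $T/8$.

\emph{Step 4. Deceleration.} In $\Omega$ we have reached $\bH=\mathbf{0}$ and $\bu=\bn h$, with $h$ harmonic. For any Lipschitz function $g$, the field $g(t)\bn h$ solves the Euler equations with $P=-\dot gh-g^2|\bn h|^2/2$. Let $g$ decrease from $1$ to $0$ in the time $T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
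By reversibility and Step 4 above, it suffices to reach $\omega=0$ in $\Omega$ at the time $T/4$. Lemma~\ref{lem:angle} holds with some $\vartheta_0<\pi/4$, so $\rho\le Cd^{-\kappa}$ with $\kappa<1$. Let $c_0$ be the initial flux and $\omega_0$ the extended initial vorticity, which is bounded and has bounded support.

The functions $\Phi_n'(w):=\Phi'\big(\frac i2+\frac{n-1}n(w-\frac i2)\big)$ and $\rho_n:=|\Phi'_n|^2$ obey the bounds of Lemma~\ref{lem:angle} uniformly in $n$. With $c(t):=c_0+mt$, consider
\[
\rho_n\partial_t\omega_n+\{c(t)y+\psi_n,\omega_n\}=0,\quad-\Delta\psi_n=\rho_n\omega_n,\quad\psi_n|_{\partial S}=0,\quad\omega_n(0)=\omega_0.
\]
This is the Euler system in a smooth channel with prescribed flow rate. Yudovich's construction \cite{Yudovich} gives a solution whose vorticity is constant along the trajectories $X$ of its log-Lipschitz velocity. By \eqref{ell2}, $\|\psi_n\|_{1,1-\kappa}\le C$ uniformly in $n$ and $m$. The functions $\Theta_n(w):=\re\int_{i/2}^w(\Phi_n')^2$ are uniformly bounded on bounded sets, and
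\begin{align*}
\frac{d}{dt}\Theta_n(X)&=\re\big[e^{2i\arg\Phi_n'}(c+\partial_y\psi_n-i\partial_x\psi_n)\big]\\
&\ge mt\cos(2\vartheta_0)-|c_0|-C.
\end{align*}
Fix $m$ large, independently of $n$. Then no trajectory from $\operatorname{supp}\omega_0$ lies in $D$ at the time $T/4$, so $\omega_n(T/4)=0$ in $D$.

The functions $\rho_n\omega_n$ are dominated by $Cd^{-\kappa}$, and their time derivatives are divergences of uniformly bounded fields. Along a subsequence, $\omega_n(t)$ therefore converges weakly-$*$ for every $t$, and $\nabla\psi_n$ converges locally uniformly on $\overline S\times[0,T/4]$. The limit is the required solution.

For the last assertion, let $b_-(x_1)=|x_1-L/2|$ near $L/2$. Odd reflection in the two sides of this right angle extends $\phi$ to a disc, with bounded Laplacian. Near the vertex, $\bu$ is thus log-Lipschitz, and it vanishes at the vertex. Trajectories that start close enough to the vertex stay near it up to the time $T$, and the vorticity is constant along them \cite{BC}. A state whose vorticity equals $1$ near the vertex cannot be brought to rest.
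\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We prove Proposition~\ref{prop:lower}. Constants may depend on the solution but not on $\delta$. Put
\[
e:=\phi/y,\qquad f:=A/y,\qquad\av{g}^2:=\frac1\delta\iint_{Q_{l/2}\cap\{y<\delta\}}|g|^2.
\]
Let $m(y):=m_1(y/\delta)$, where $m_1$ is smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We shall use the identities
\begin{align}
y^{-1}\{\phi,A\}&=(ef_x-e_xf)+y\{e,f\},\label{id1}\\
\partial_y(ef_x-e_xf)&=2\{e,f\}+\partial_x(ef_y-e_yf).\label{id2}
\end{align}
By density, the second holds in distributions for all $e,f\in H^1$.

\subsection{Estimates in a layer}
We claim that, for $0<\delta\le1$,
\begin{equation}\label{layer}
\int_0^T\big(\av{e}^2+\av{f}^2\big)dt\le C,\qquad\int_0^T\big(\av{\nabla e}^2+\av{\nabla f}^2\big)dt\le CN(\delta)^2,
\end{equation}
and that $f(0)$ and $f(T)$ obey the same bounds without the time integral.

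Let $\psi\in H^1(Q_l)$ vanish on $\{y=0\}$, with $g:=-\Delta\psi\in L^2(Q_l)$. Split $g=\sum_{n\ge0}g_n$, where $g_0$ is the part of $g$ in $\{y<\delta\}$ and $g_n$ is the part in $\{2^{n-1}\delta\le y<2^n\delta\}$. As $l\le1/2$, only indices with $2^n\delta\le1$ occur. Let $\psi_n\in H_0^1(Q_l)$ solve $-\Delta\psi_n=g_n$. In a rectangle one has $\|\nabla^2\psi_n\|_{L^2}=\|g_n\|_{L^2}$.

For $n\ge1$, the function $\psi_n$ is harmonic in $\{y<2^{n-1}\delta\}$. There it is a sine series in $x$ with hyperbolic sines in $y$ as coefficients. Hence $\int|\nabla^2\psi_n|^2dx$ is nondecreasing in $y$ in that region. It follows that
\[
\av{\nabla^2\psi_n}^2\le2(2^n\delta)^{-1}\|g_n\|_{L^2}^2\qquad(n\ge0).
\]
The remainder $\psi-\sum\psi_n$ is harmonic and vanishes on $\{y=0\}$. Its derivatives on $Q_{l/2}$ are thus bounded by $C(\|\psi\|_{H^1}+\|g\|_{L^2})$. Using also the trace theorem on horizontal lines, we obtain
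\begin{gather*}
\av{\nabla\psi}\le C\big(\|\psi\|_{H^1}+\|g\|_{L^2}\big),\\
\av{\nabla^2\psi}\le C\|\psi\|_{H^1}+C\sum_n(2^n\delta)^{-1/2}\|g_n\|_{L^2}.
\end{gather*}
Next, $\psi/y=\int_0^1\psi_y(x,\xi y)\,d\xi$, and replacing $y$ by $\xi y$ increases $\av{\cdot}$ by a factor of at most $\xi^{-1/2}$. Therefore $\av{\psi/y}\le2\av{\nabla\psi}$ and $\av{\nabla(\psi/y)}\le2\av{\nabla^2\psi}$.

Apply these bounds to $\phi(t)$ and $A(t)$, for which $g=\rho\omega$ and $g=\rho J$. Minkowski's inequality in $L^2(0,T)$ gives \eqref{layer}. At the times $0$ and $T$ we use $|g|\le C\rho$ instead.

\subsection{The corrector at the wall}
Since $E(\delta)\le E(1)/\delta$, we have $N(\delta)\le C\delta^{-1/2}$. By \eqref{R}, \eqref{id1}, \eqref{layer} and the lower bound on $\rho$,
\[
\frac1\delta\iint_{Q_{l/2}\cap\{\delta/2<y<\delta\}}|R|\le C\delta+C\delta^{-1/4}\big(\delta N(\delta)+\delta^2N(\delta)^2\big)\le C\delta^{1/4}.
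\]
In particular, $R\in L^1(Q_{l/2})$. Let $\varphi$ be a test function on the doubled rectangle that is odd in $y$. Then $\iint_{y>0}R\,\Delta(m\varphi)=0$. The difference $\Delta(m\varphi)-m\Delta\varphi$ is $O(1/\delta)$ and is supported in $\{\delta/2\le y\le\delta\}$. Letting $\delta\to0$, we find that the odd extension of $R$ is harmonic. So $R/y$ is smooth on $\overline{Q_{l/4}}$.

Moreover, $A(0)$ and $A(T)$ have Laplacians in $L^s(Q_l)$. They belong to $W^{2,s}(Q_{l/2})$ and hence to $C^1(\overline{Q_{l/2}})$. This proves the first assertion of the proposition. It also shows that
\[
F:=U/y=f(T)-f(0)-R/y
\]
is continuous on $\overline{Q_{l/4}}$, with $F(x_0)=U_y(x_0)$. From now on the averages are restricted to $Q_{l/4}$, so that $\av{\nabla F}\le CN(\delta)$.

\subsection{Testing the induction equation}
Suppose that $F(x_0)\ne0$. After changing the sign of $\bH$ if necessary, we have $F\ge c_0>0$ on some $Q_{2l'}\subseteq Q_{l/4}$. Let $\chi=\chi_1(x)\chi_2(y)\ge0$ be a cutoff that equals $1$ on $Q_{l'}$ and vanishes near the top and the lateral sides of $Q_{2l'}$. For $\delta<l'$, consider
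\[
\mathcal{I}:=\iint\chi^2m''\rho F.
\]
By \eqref{R}, $\rho F=-\int_0^Ty^{-1}\{\phi,A\}\,dt$. Note that $\chi_y=0$ on the support of $m'$. The identities \eqref{id1} and \eqref{id2} thus give
\[
\mathcal{I}=\int_0^T\!\!\iint\Big[\chi^2(2m'-ym'')\{e,f\}-(\chi^2)_x\,m'\,(ef_y-e_yf)\Big].
\]
Both $m'$ and $ym''$ are $O(1/\delta)$, so $|\mathcal{I}|\le CN(\delta)^2$ by \eqref{layer}.

On the other hand, $\mathcal{I}=-\iint\chi^2m'(\rho_yF+\rho F_y)$. Combining this with $\iint\nabla\cdot(m\chi^2F\nabla\rho)=0$ yields
\begin{equation}\label{key}
\iint m\chi^2F\Delta\rho=\mathcal{I}+\iint\chi^2m'\rho F_y-\iint m\nabla(\chi^2F)\cdot\nabla\rho.
\end{equation}
The middle term on the right is at most $C\av{\rho}\av{\nabla F}\le CN(\delta)^2$. Since $\Phi'$ is holomorphic,
\[
\Delta\rho=4|\Phi''|^2,\qquad|\nabla\rho|^2=\rho\,\Delta\rho.
\]
By Young's inequality, the last term in \eqref{key} is therefore bounded by
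\[
\frac{c_0}2\iint m\chi^2\Delta\rho+C\iint_{Q_{2l'}\cap\{y>\delta/2\}}\rho\,(1+|\nabla F|^2).
\]
The first part is absorbed by the left side of \eqref{key}. For the second, note that $\rho$ is subharmonic and in $L^s(Q_l)$, so $\rho\le Cy^{-2/s}$ on $Q_{2l'}$. Summing over dyadic layers and using $N(2^n\delta)\le N(\delta)$, we get
\[
\iint_{Q_{2l'}\cap\{y>\delta/2\}}\rho\,(1+|\nabla F|^2)\le C\sum_{n\ge0,\ 2^n\delta\le1}(2^n\delta)^{1-2/s}N(2^n\delta)^2\le CN(\delta)^2.
\]
Hence $\iint m\chi^2|\Phi''|^2\le CN(\delta)^2$, which implies \eqref{lower}. \qed

\section{Proof of the local existence result}\label{sec:local}

We prove Proposition~\ref{prop:local} by a fixed point argument. For functions on $\overline S\times[0,\tau]$, with $\tau\le1$, set
\begin{gather*}
\nn{F}_0:=\sup_\sigma\|F(\sigma)\|_{0,\alpha}+\tau^\alpha\sup_{\sigma\ne\sigma'}\frac{\|F(\sigma)-F(\sigma')\|_\infty}{|\sigma-\sigma'|^\alpha},\\
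\nn{\psi}_2:=\nn{\psi}_0+\nn{\nabla\psi}_0+\nn{\nabla^2\psi}_0.
\end{gather*}
The first is an algebra norm. Thanks to the factor $\tau^\alpha$, the function $a$ of the proposition satisfies $\nn{a}_0\le2a(0)$.

\subsection{The coupling terms}
Let $\psi$ and $\eta$ be constant on each boundary line at each time. Expanding \eqref{Q} gives $\mathcal{Q}(\psi,\eta)=F_0+\im(kF_1)$, where
\begin{align*}
F_0&=8\rho^{-2}\im(\psi_{ww}\overline{\eta_{ww}}),\\
F_1&=8\rho^{-2}\Big(\eta_w\overline{\psi_{ww}}-\psi_w\overline{\eta_{ww}}+\frac i4\,(d\,\overline k)\,\frac{\psi_x\eta_y-\psi_y\eta_x}d\Big).
\end{align*}
As $\psi_x$ vanishes on $\partial S$, we have $\nn{\psi_x/d}_0\le C\nn{\psi}_2$, and likewise for $\eta$. Lemma~\ref{lem:hardy} then yields
\begin{equation}\label{source}
\nn{F_0}_0+\nn{F_1}_0\le C\nn{\psi}_2\nn{\eta}_2.
\end{equation}
The next lemma shows that such a source preserves H\"older continuity, although it is unbounded. Its proof is given at the end of the section.

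\begin{lemma}\label{lem:transport}
Given $\nu,B>0$, there are $\tau_0,C>0$ such that the following holds for $\tau\le\tau_0$. Let $\eta$ be constant on each boundary line at each time, with $\nn{\eta}_2\le B$ and $\eta_y\ge\nu$ on $K_\nu$. Then the characteristics of $Z[\eta]$ that start in $S$ stay in $S$, and the solution of
\[
\partial_\sigma j+Z[\eta]\cdot\nabla j=F_0+\im(kF_1),\qquad j(0)=j_0,
\]
satisfies $\|j(\sigma)\|_{0,\alpha}\le2\|j_0\|_{0,\alpha}+C\tau^{\gamma-\alpha}(\nn{F_0}_0+\nn{F_1}_0)$ on $[0,\tau]$.
\end{lemma}

\subsection{Existence of a fixed point}
Let $\mathcal{B}$ be the set of pairs $(\psi^+,\psi^-)$ that have the initial values $\psi_0^\pm$ and the boundary values in \eqref{scaled}, and satisfy
\[
\nn{\psi^\pm}_2\le C_*M,\qquad a(0)\,|\partial_y(\psi^\pm-\psi_0^\pm)|\le\nu.
\]
If $C_*$ is large and $\tau\le\nu^2$, this set contains $\psi_0^\pm+(\beta^\pm(\sigma)-\beta^\pm(0))y$. It is convex. It is also compact for locally uniform convergence on $\overline S\times[0,\tau]$ of the spatial derivatives up to order two. Below, $C_0$ depends only on the duct, $p$ and $\alpha$, while $C_\nu$ may also depend on $\nu$ and $C_*$.

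For a pair in $\mathcal{B}$, the functions $\eta^\pm=(1-a)y+a\psi^\pm$ satisfy $\nn{\eta^\pm}_2\le C_\nu$. The quantity $1-a+a\partial_y\psi_0^\pm$ is a convex combination of $1$ and its value at $\sigma=0$. By \eqref{hyp}, it follows that $\partial_y\eta^\pm\ge\nu$ on $K_\nu$.

Solve the transport equations in \eqref{scaled} with these coefficients and sources, and with the data $-\rho^{-1}\Delta\psi_0^\pm$. Let $\tilde\psi^\pm$ solve the Dirichlet problems in \eqref{scaled} for the resulting $j^\pm$. Then $\tilde\psi^\pm(0)=\psi_0^\pm$. By \eqref{source}, Lemma~\ref{lem:transport} and \eqref{ell1},
\[
\|j^\pm(\sigma)\|_{0,\alpha}+\|\tilde\psi^\pm(\sigma)\|_{2,\alpha}\le C_0M+C_\nu\tau^{\gamma-\alpha}M.
\]
To obtain regularity in time, write the transport equations as
\[
\partial_\sigma(\rho j^\pm)=-\nabla\cdot(j^\pm\nabla^\perp\eta^\mp)+\rho\,\mathcal{Q}(\psi^\pm-\psi^\mp,\eta^\mp).
\]
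The last term is bounded by $C_\nu Md^{-1/p}\le C_\nu Md^{\alpha-1}$. So \eqref{ell2} gives
\begin{equation}\label{time}
\|\tilde\psi^\pm(\sigma)-\tilde\psi^\pm(\sigma')\|_{1,\alpha}\le C_\nu M|\sigma-\sigma'|.
\end{equation}
With the interpolation inequality $\|v\|_{C^2}\le C\|v\|_{1,\alpha}^\alpha\|v\|_{2,\alpha}^{1-\alpha}$ and $a(0)M\le1/\nu$, we arrive at
\[
\nn{\tilde\psi^\pm}_2\le C_0M+C_\nu(\tau^{\gamma-\alpha}+\tau^\alpha)M,\qquad a(0)\,|\partial_y(\tilde\psi^\pm-\psi_0^\pm)|\le C_\nu\tau.
\]
Fix $C_*\ge2C_0$, and then take $\tau_\nu$ small. The map $\psi^\pm\mapsto\tilde\psi^\pm$ now sends $\mathcal{B}$ into itself.

This map is continuous. Indeed, $|\im Z[\eta^\pm]|\le C_\nu d$, so the characteristics through a given point of $S$ stay in a fixed compact subset of $S$. Along a convergent sequence in $\mathcal{B}$, the coefficients and sources converge uniformly on that subset. Hence $j^\pm$ converge pointwise and boundedly, and so do $\tilde\psi^\pm$. By compactness, the images converge in $\mathcal{B}$.

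The Schauder--Tychonoff theorem provides a fixed point, which solves \eqref{scaled}. Together with \eqref{time}, this proves Proposition~\ref{prop:local}. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}
The field $Z:=Z[\eta]$ satisfies
\[
\nn{Z}_0\le C,\qquad|\im Z|\le Cd,\qquad|\nabla Z|\le C(1+|k|),
\]
and $\re Z\ge c:=\nu/\sup\rho$ on $K_\nu$. In particular, its characteristics $X$ do not reach $\partial S$.

\emph{Step 1. The flow is Lipschitz.} For small $\tau$, a characteristic either avoids $K_{\nu/2}$ or stays in $K_\nu$. In the first case $k(X)$ is bounded. In the second case $\re X$ increases with speed at least $c$, and $|k(X)|\le k^*(\re X)$. By Lemma~\ref{lem:hardy} and H\"older's inequality, in both cases
\begin{equation}\label{along}
\int_0^\tau|k(X(s))|\,ds\le C\tau^\gamma.
\end{equation}
Gr\"onwall's inequality now bounds the gradients of the flow maps by $\exp(C\tau^\gamma)\le2$. Since $S$ is convex, these maps are $2$-Lipschitz. This gives the required bounds for the contributions of $j_0$ and $F_0$.

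\emph{Step 2. Reduction to an exact derivative.} Let $\chi$ be a Lipschitz cutoff that equals $1$ on $K_{\nu/2}$ and is supported in $K_\nu$. By Lemma~\ref{lem:hardy}, the term $\im((1-\chi)kF_1)$ can be included in $F_0$. Moreover, $\chi F_1=GZ$, where
\[
G:=\frac{\chi F_1\overline Z}{\max\{|Z|^2,c^2\}},\qquad\nn{G}_0\le C\nn{F_1}_0.
\]
By linearity we may assume $\nn{G}_0\le1$. Fix $\sigma$, and let $X$ be the characteristic with $X(\sigma)=w$. Since $\Lambda$ is holomorphic, $k(X)Z(X,s)=\frac d{ds}\Lambda(X)$. It remains to estimate
\[
Y(w):=\int_0^\sigma G(X(s),s)\,\frac d{ds}\Lambda(X(s))\,ds.
\]
By \eqref{along}, $|Y|\le C\tau^\gamma$. We have to show that $|Y(w)-Y(\tilde w)|\le C\tau^{\gamma-\alpha}\delta^\alpha$, where $\delta:=|w-\tilde w|$. For $\delta\ge\tau$ this follows from the bound on $|Y|$.

\emph{Step 3. Integration by parts.} Let $\delta<\tau$, and let $\tilde X$ be the characteristic through $\tilde w$. Put $g(s):=G(X(s),s)$ and $h(s):=\Lambda(X(s))-\Lambda(\tilde X(s))$. As $|X-\tilde X|\le2\delta$, estimate \eqref{along} gives
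\[
\Big|Y(w)-Y(\tilde w)-\int_0^\sigma g\dot h\,ds\Big|\le C\delta^\alpha\tau^\gamma.
\]
Furthermore,
\[
\|h\|_\infty\le C\delta^\gamma,\qquad\|\dot h\|_{L^1}\le C\tau^\gamma,\qquad\|h\|_{L^1}\le C\delta\tau^\gamma.
\]
The first bound holds because $\Lambda\in C^{0,\gamma}$, and the second is \eqref{along}. For the third, let $X_\xi$ be the characteristic through $\xi w+(1-\xi)\tilde w$. Then $|h|\le2\delta\int_0^1|k(X_\xi)|\,d\xi$, and \eqref{along} applies to each $X_\xi$.

The function $g$ is bounded by $1$, and its $\alpha$-H\"older seminorm is at most $C\tau^{-\alpha}$. Extend it by constants, and let $g_\delta$ be its mollification at the scale $\delta$. Integrating by parts in the term with $g_\delta$, we conclude that
\begin{align*}
\Big|\int_0^\sigma g\dot h\,ds\Big|&\le\|g-g_\delta\|_\infty\|\dot h\|_{L^1}+\|\dot g_\delta\|_\infty\|h\|_{L^1}+2\|h\|_\infty\\
&\le C\delta^\alpha\tau^{\gamma-\alpha}+C\delta^\gamma\le C\delta^\alpha\tau^{\gamma-\alpha}.
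\end{align*}
This proves the lemma. \qed

\end{document}
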